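\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Hout}{\mathrm{H}^{out,\,tot}_{\infty}}
\DeclareMathOperator{\HW}{HW}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\maj}{maj}

\begin{document}

\title{Linear Correctors for Sources with Memory:\\ Output Min-Entropy Bounds and the Cost of Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The tight output min-entropy bound for linear correctors, due to Gruji\'c and Verbauwhede, requires independent raw bits. We let the distribution of each of the $n$ raw bits depend on the preceding $m$ bits in an unknown and time-varying way, subject to a conditional min-entropy of at least $H\in(0,1)$ per bit. For every corrector we give a weight-distribution bound that reduces to the known one at $m=0$, and we determine the exact worst case for $m=1$. Our main result concerns the best corrector. For fixed $H$, fixed $\delta\in(0,1)$, large $n$ and $m$ up to a small multiple of $\log n$, the largest output length $k$ with guaranteed min-entropy $k-\log_2(1+\delta)$ is $nH-\log_2(1/\delta)-\Theta(m)\pm O(1)$. Thus memory costs a number of bits that does not grow with $n$. Once $m$ exceeds a large multiple of $\log n$, no linear corrector can make $\delta$ tend to zero. The correctors achieving the main bound are random. For fixed $m$ we also construct correctors of any rate below $H$ in deterministic polynomial time.
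\end{abstract}

\begin{IEEEkeywords}
Min-entropy, true random number generator, linear correctors, Markov sources.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{P}{hysical} noise sources have inertia. When a true random number generator (TRNG) samples such a source quickly, a raw bit can depend on its predecessors, and this dependence can drift with temperature and supply voltage. A designer may be able to bound the entropy that each new bit contributes without knowing the form of the dependence. The post-processing should then work for every source consistent with that bound.

A linear corrector \cite{Dichtl,Lacharme} is an inexpensive form of post-processing. It maps $n$ raw bits $\X$ to $k$ bits $G\X$, where $G$ generates a binary linear code. Gruji\'c and Verbauwhede \cite[Theorem~2]{GV} proved that, if the raw bits are independent and each has min-entropy at least $H$, then
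\begin{equation}\label{eq:GV}
\Hout\ \geq\ k-\log_2\sum_{i=0}^n \mathfrak{A}_i\,(2^{1-H}-1)^i ,
\end{equation}
where $(\mathfrak{A}_i)$ is the weight distribution of the code. Independent and identically distributed (IID) bits attain this bound, so a stronger theorem must have a weaker hypothesis. Tight bounds for further non-IID sources are proposed in \cite{GV} as future work.

Independence cannot simply be omitted. If each bit may depend on the entire past, no deterministic function reduces the worst-case bias \cite{SV}. We study the range between these two cases, in which each bit depends on the last $m$ bits.

\subsection{Our Contributions}

We first extend \eqref{eq:GV} to every $m$ and every corrector (Theorem~\ref{thm:any}). For $m=1$ we obtain the exact worst-case output min-entropy of each corrector.

Our main result (Theorem~\ref{thm:main}) is the following. For $0<H<1$ there is $K=K(H)$ such that, if $n\geq 2^{K(m+1)}$ and $nH/2\leq k\leq nH$, then all but a fraction $2^{-n/K}$ of the $k\times n$ matrices guarantee
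\begin{equation}\label{eq:intro}
\Hout\ \geq\ k-\log_2\Bigl(1+L_m2^{k-nH}+2^{-n/2^{K(m+1)}}\Bigr)
\end{equation}
simultaneously for all sources with memory $m$ and conditional min-entropy at least $H$ per bit. Here $L_0=L_1=1$, and $L_m=2^{O(m)}$ in general.

Theorem~\ref{thm:converse} is a converse for all linear correctors. At rates near $H$, the coefficient $1$ is optimal even for IID bits, and exponential growth of $L_m$ is unavoidable. The restriction $m=O(\log n)$ is also necessary. Together, the two theorems determine the optimal output length within three bits for $m\leq1$, and the cost of larger memory up to constants (Corollary~\ref{cor:length}). Finally, we give a deterministic construction for fixed $m$ and any rate below $H$, and an extension to finite-state hidden Markov sources whose transition probabilities are bounded away from zero.

\section{Preliminaries}

This section defines the source model and collects the tools used later.

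\subsection{Notations and Definitions}

Logarithms are binary, $h$ is the binary entropy function, $\Ent$ is Shannon entropy and $\HW$ is Hamming weight. Inputs and outputs are column vectors over $\F$, and codewords are row vectors. We fix $H\in(0,1)$ and put
\[
q=2^{-H},\qquad p=1-q,\qquad \eps=q-p=2^{1-H}-1,\qquad r=p/q=2^H-1 .
\]
Note that $p<1/2$, and that $r<H$ by strict convexity.

A source $\X=(\X_1,\dots,\X_n)$, or its distribution, is \emph{admissible} if
\[
p\ \leq\ \PP[\X_i=1\mid \X_1=x_1,\dots,\X_{i-1}=x_{i-1}]\ \leq\ q
\]
for all $i$ and $x$. It has \emph{memory $m$} if this probability depends only on $i$ and on the window $x_{i-m},\dots,x_{i-1}$, where nonpositive indices are omitted. Let $S_m$ be the class of admissible sources with memory $m$. Stationarity is not assumed, and $S_0$ is the class treated in \cite{GV}.

The \emph{excess} of a $k\times n$ matrix $G$ is
\[
\Delta_m(G)=\max_{\X\in S_m}\ \max_{y\in\F^k}\ 2^k\,\PP[G\X=y]-1 .
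\]
The smallest output min-entropy over $S_m$ is therefore exactly $k-\log(1+\Delta_m(G))$. If $\Delta_m(G)<1$, then $G$ has rank $k$.

A \emph{feedback map} is a map $F:\F^n\to\F^n$ of the form
\[
F(x)_i=x_i\oplus f_i(x_{i-m},\dots,x_{i-1}),
\]
with arbitrary Boolean functions $f_i$. There are at most $2^{n2^m}$ such maps, and each is a bijection. Throughout, $\Z$ is a vector of $n$ IID bits with 1-probability $p$, and $\mu_F$ is the distribution of $F^{-1}(\Z)$. It belongs to $S_m$. We write $\mathbb{T}_m$ for the set of matrices of linear feedback maps. These are the lower triangular matrices $T$ with unit diagonal and $T_{ij}=0$ for $j<i-m$.

\noindent\textit{Example:} Let $G=(1\ 1)$. By \eqref{eq:GV}, $\Delta_0(G)=\eps^2$. The source $(\Z_1,\Z_1\oplus\Z_2)$ lies in $S_1$ and gives the output $\Z_2$, so $\Delta_1(G)\geq\eps$. Hence \eqref{eq:GV} already fails for $m=1$.

\subsection{Coding Theory and Entropy}

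Let $W_G(z)=\sum_{a\in\F^k}z^{\HW(aG)}$. For $G$ of rank $k$ this equals $\sum_i\mathfrak{A}_iz^i$. For a real function $f$ on a binary vector space, let $\hat f(c)=\sum_xf(x)(-1)^{cx}$. Norms are taken with respect to counting measure. If $\X$ has distribution $\mu$, Fourier inversion gives
\begin{equation}\label{eq:inversion}
2^k\,\PP[G\X=y]=\sum_{a\in\F^k}(-1)^{ay}\hat\mu(aG).
\end{equation}
Since $\EE(-1)^{c\Z}=\eps^{\HW(c)}$, the choice $\X=T^{-1}\Z$ and $y=0$ yields
\begin{equation}\label{eq:linear}
1+\Delta_m(G)\ \geq\ W_{GT^{-1}}(\eps)\qquad\text{for all }T\in\mathbb{T}_m .
\end{equation}
We often use that at most $2^{h(\alpha)n}$ vectors in $\F^n$ have weight at most $\alpha n$, for $\alpha\leq1/2$.

We also need the entropic form of the discrete Brascamp--Lieb inequality. For completeness we prove it, using a doubling argument of the kind in \cite{GN}.

\begin{lemma}[\cite{Christ,BCDZ}]\label{lem:BL}
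Let $\pi_j$ be finitely many linear maps on a finite binary vector space $V$, and let $\alpha_j\geq0$. If $\dim U\leq\sum_j\alpha_j\dim\pi_jU$ for every subspace $U\subseteq V$, then $\Ent(\Y)\leq\sum_j\alpha_j\Ent(\pi_j\Y)$ for every $V$-valued random variable $\Y$.
\end{lemma}

\begin{proof}
Among the maximizers of $\Phi(\Y)=\Ent(\Y)-\sum_j\alpha_j\Ent(\pi_j\Y)$, choose one of largest entropy. Let $\mathcal{S}$ be the sum of $\Y$ and an independent copy. The chain rule gives
\[
2\Ent(\Y)=\Ent(\mathcal{S})+\Ent(\Y\mid\mathcal{S}),\qquad
2\Ent(\pi_j\Y)\geq\Ent(\pi_j\mathcal{S})+\Ent(\pi_j\Y\mid\mathcal{S}).
\]
Hence $2\Phi(\Y)\leq\Phi(\mathcal{S})+\EE_s\Phi(\Y\mid\mathcal{S}=s)\leq\Phi(\mathcal{S})+\Phi(\Y)$. So $\mathcal{S}$ is also a maximizer, and $\Ent(\mathcal{S})\leq\Ent(\Y)$. The distribution of $\mathcal{S}$ is a mixture of the translates of the distribution of $\Y$ by the points of its support. By strict concavity of entropy, these translates coincide. Thus $\Y$ is uniform on a coset of a subspace, and $\Phi(\Y)\leq0$ by hypothesis.
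\end{proof}

\section{Previous Work}

For independent bits, Lacharme \cite{Lacharme} bounded the output min-entropy through the minimum distance, and \cite{GV} obtained the tight bound \eqref{eq:GV}. Sk\'orski et al.\ \cite{SSG} rederived it from \eqref{eq:inversion} and added $\ell_2$ and $\ell_1$ estimates. They point out that \eqref{eq:inversion} holds for any source, but their estimates assume independence.

The closest work on linear correctors with dependent inputs is by Zhou and Bruck \cite{ZB}. They obtain vanishing statistical distance at rates below $\log(2/(1+\sqrt{\beta}))$ for hidden Markov sources, where $\beta/2$ bounds the bias of a bit given an earlier and a later state. Their state space may be infinite, and they note that their rate falls short of the optimum. For the chain that repeats its last bit with probability $q$, one has $\beta=2\eps/(1+\eps^2)$. At $H=0.5$ their rate is about $0.12$, whereas Theorem~\ref{thm:main} permits rate $0.5-o(1)$.

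Non-linear extraction from time-homogeneous chains is treated in \cite{Blum,SW}. Time-varying sources with bounded bias and bounded memory go back to Vazirani \cite{Vazirani} and are special cases of small-space sources \cite{KRVZ}. The extractors for general small-space sources are non-linear and are analyzed in statistical distance. Results on random linear hashing \cite{DD,PB} fix the source before the matrix is drawn. Here the source may depend on the matrix.

Doron et al.\ \cite{Doron} recently proved that a random linear code has small discrepancy on exponentially large families of tests with decaying Fourier coefficients, provided that the gap to capacity is linear in $n$. In view of Lemma~\ref{lem:sources} below, this corresponds to fixed $m$ and $nH-k=\Omega(n)$, and we do not claim existence in that regime as new. Part (i) of Lemma~\ref{lem:family} is a variant of their theorem, which we prove by a different method. The new content of Theorem~\ref{thm:main} is that $nH-k$ may be constant, together with the value of $L_m$.

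We use several established techniques. Decomposing sources into permuted IID sources is familiar for unbounded memory \cite{SV,Grudka}, and our use of fresh bits is Doeblin's regeneration argument. Moments of random linear codes are expanded according to linear dependencies in \cite{LM,PB}. The dimension bound in Lemma~\ref{lem:family} follows Zyablov and Pinsker \cite{ZP}. Bounding a list size by combining a subspace-design property with Lemma~\ref{lem:BL} is due to Brakensiek et al.\ \cite{BCDZ}. Lemma~\ref{lem:iid} is a form of the undetected-error bound of \cite{AG,BA}. Accordingly, our contributions concern $m\geq1$.

\section{Extending the Min-entropy Bound}

We first treat an arbitrary corrector. We then prove the main bound for random correctors and examine its tightness.

\subsection{Arbitrary Correctors}

Put $\eps_m=\bigl(1-(1-\eps)^{m+1}\bigr)^{1/(m+1)}$, so that $\eps_0=\eps$.

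\begin{lemma}\label{lem:sources}
Every distribution in $S_m$ is a convex combination of the distributions $\mu_F$. Moreover, $|\hat\mu_F(c)|\leq\eps_m^{\HW(c)}$ for all $F$ and $c$.
\end{lemma}

\begin{proof}
For each time $i$ and window value $u$, write the conditional 1-probability as $\lambda_{i,u}q+(1-\lambda_{i,u})p$. Set $f_i(u)=1$ with probability $\lambda_{i,u}$, independently for all $(i,u)$. For fixed $x$, the $n$ transition probabilities whose product is $\mu_F(x)$ are then independent and have the prescribed means. So $\EE_F\,\mu_F(x)$ is the probability of $x$ under the given source.

To generate $\mu_F$, declare each index $i\leq n+m$ \emph{fresh} independently with probability $2p=1-\eps$. For $i\leq n$, let $\X_i$ be a new uniform bit if $i$ is fresh, and let $\X_i=f_i(\X_{i-m},\dots,\X_{i-1})$ otherwise. Suppose that $c_j=1$ and that $j,\dots,j+m$ are all fresh. Flipping the uniform bit at $j$ then changes $\X_j$ and no other coordinate. So $(-1)^{c\X}$ has mean zero given any such pattern of fresh indices.

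Some residue class modulo $m+1$ contains at least $\HW(c)/(m+1)$ indices $j$ with $c_j=1$, and their intervals $[j,j+m]$ are disjoint. The probability that none of these intervals is entirely fresh is at most $\eps_m^{\HW(c)}$.
\end{proof}

\begin{theorem}\label{thm:any}
Let $G$ generate an $[n,k]$-code with weight distribution $(\mathfrak{A}_i)$. For every $m\geq0$ and every $\X\in S_m$, the output $G\X$ satisfies
\begin{equation}\label{eq:any}
\Hout\ \geq\ k-\log\sum_{i=0}^n\mathfrak{A}_i\,\eps_m^{\,i}.
\end{equation}
For $m=1$,
\begin{equation}\label{eq:exact}
\min_{\X\in S_1}\Hout\ =\ k-\log\max_{T\in\mathbb{T}_1}W_{GT^{-1}}(\eps)\ \geq\ k-\log\sum_{i=0}^n\mathfrak{A}_i\,\eps^{\lceil i/2\rceil}.
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:sources} it suffices to consider the sources $\mu_F$, and \eqref{eq:any} follows from \eqref{eq:inversion}. Every Boolean function of one bit is affine, so for $m=1$ we have $F(x)=Tx\oplus u$ with $T\in\mathbb{T}_1$. Then $|\hat\mu_F(c)|=\eps^{\HW(cT^{-1})}$. Now \eqref{eq:inversion} and \eqref{eq:linear} give the equality in \eqref{eq:exact}. The rows of $T$ have weight at most $2$, so $\HW(c)\leq2\HW(cT^{-1})$, which gives the inequality.
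\end{proof}

At $m=0$, \eqref{eq:any} is \eqref{eq:GV}. The inequality in \eqref{eq:exact} is an equality when the columns of $G$ form equal adjacent pairs: apply the source from the first example to each pair. For $m\geq2$, linear feedback need not be the worst case.

\noindent\textit{Example:} Let $G=(1\ 1\ 1\ 1)$ and $m=2$. Linear feedback gives excess at most $\eps^2$, since the rows of $T$ have weight at most $3$. The choice $f_1=0$, $f_2=f_3=x_1$, $f_4=x_2\vee x_3$ produces the output $\maj(\Z_1,\Z_2,\Z_3)\oplus\Z_4$. Its excess is $\eps^2(3-\eps^2)/2>\eps^2$.

\subsection{Random Correctors}

Replacing $\eps$ by a larger constant, as in \eqref{eq:any}, sacrifices a constant fraction of the rate. To avoid this, we separate the most probable inputs from all others. The next lemma will show that the others are spread almost uniformly over the outputs.

\begin{lemma}\label{lem:moment}
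Let $t\geq2$ be even and $\theta=t/(k+2t)$. Let $f:\F^N\to\mathbb{R}$ satisfy $\|f\|_1\leq2$, $\|f\|_\infty\leq2^{-k-2t}$ and $\|\hat f\|_\infty\leq\lambda$. For a uniformly random $k\times N$ matrix $A$, put $\Psi_y=2^k\sum_{x:Ax=y}f(x)$. Then
\[
\EE\sum_{y\in\F^k}\Psi_y^t\ \leq\ 2^k(4\lambda^\theta)^t .
\]
\end{lemma}

\begin{proof}
Let $y$ be uniform and independent of $A$. For $\mathbf{x}=(x^1,\dots,x^t)\in(\F^N)^t$, let $U_{\mathbf{x}}\subseteq\F^t$ be the space of linear dependencies among the vectors $(x^i,1)$. The matrix $(A\mid y)$ annihilates all these vectors with probability $2^{-k(t-\dim U_{\mathbf{x}})}$. Therefore
\[
\EE\Psi_y^t=\sum_{\mathbf{x}}2^{k\dim U_{\mathbf{x}}}\prod_{i=1}^tf(x^i).
\]
The factor $2^{k\dim U_{\mathbf{x}}}$ counts the $k$-tuples of vectors in $U_{\mathbf{x}}$. Grouping these tuples by their span gives $\EE\Psi_y^t=\sum_U n_U\Lambda_U$. Here $U$ ranges over the subspaces of the even-weight code of length $t$, the number of $k$-tuples spanning $U$ is $n_U\leq2^{k\dim U}$, and
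\[
\Lambda_U=\sum_{\mathbf{x}:\ \sum_iu_ix^i=0\ \forall u\in U}\ \prod_{i=1}^tf(x^i).
\]

Let $j=\dim U$. The constraints determine $j$ of the $x^i$ from the other $t-j$, so $|\Lambda_U|\leq2^t2^{-(k+2t)j}$. For a second estimate, take a basis $u^1,\dots,u^j$ of $U$ and independent uniform $\xi_1,\dots,\xi_j\in\F^N$. Writing each constraint as an average of characters gives
\[
|\Lambda_U|=\Bigl|\EE\prod_{i=1}^t\hat f\Bigl(\sum_{l=1}^ju^l_i\xi_l\Bigr)\Bigr|\leq\lambda^t .
\]
There are at most $2^{tj}$ subspaces of dimension $j$. Their total contribution is thus at most
\[
\min\bigl\{2^{(k+t)j}\lambda^t,\ 2^{t-tj}\bigr\}
\leq\bigl(2^{(k+t)j}\lambda^t\bigr)^{\theta}\bigl(2^{t-tj}\bigr)^{1-\theta}\leq2^t\lambda^{\theta t},
\]
because $\theta(k+t)=(1-\theta)t$. Summing over the at most $t+1\leq2^t$ values of $j$ proves the lemma.
\end{proof}

We now fix constants, depending only on $H$, such that
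\[
0<\tau<\tfrac18,\quad h(4\tau)\leq\tfrac H8,\qquad \gamma=\tfrac{\tau(1-H)}3,\qquad 0<\sigma<\tfrac H2,\quad h(\sigma)\leq\tfrac\gamma2 .
\]
For an admissible $\mu$, let $F_\mu(x)_i$ be the XOR of $x_i$ with the more likely value of bit $i$ given $x_1,\dots,x_{i-1}$, with ties resolved as $0$. The map $F_\mu$ is a bijection, and $F_{\mu_F}=F$. A coordinate with $F_\mu(x)_i=1$ has conditional probability at most $1/2$, and any other at most $q$. Hence
\begin{equation}\label{eq:point}
\mu(x)\leq2^{-nH-(1-H)\HW(F_\mu(x))}.
\end{equation}
We call the elements of $B_\mu=\{x:\HW(F_\mu(x))\leq\tau n\}$ \emph{heavy}. Then
\begin{equation}\label{eq:heavy}
|B_\mu|\leq2^{nH/8},\qquad \mu(B_\mu)\leq2^{-nH/2},\qquad \mu(x)\leq2^{-nH-3\gamma n}\ \text{ for }x\notin B_\mu .
\end{equation}

\begin{lemma}\label{lem:family}
There is $K_0=K_0(H)$ with the following property. Let $M\geq1$, $n\geq K_0M^2$, $nH/2\leq k\leq nH$ and $D=\lceil8M/H\rceil$. Consider a family of at most $2^{Mn}$ admissible distributions $\mu$, each satisfying $|\hat\mu(c)|\leq2^{-\HW(c)/M}$ for all $c$. With probability at least $1-2^{-n/K_0}$, a uniformly random $k\times n$ matrix $G$ satisfies, for all $\mu$ in the family and all $y$:
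\begin{enumerate}
\item[(i)] $\bigl|2^k\mu(\{x\notin B_\mu:Gx=y\})-1\bigr|\leq2^{-n/(K_0M)}$;
\item[(ii)] the set $\{x\in B_\mu:Gx=y\}$ has affine dimension less than $D$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{Part (i).} Let $t$ be the largest even integer not exceeding $\gamma n$, and let $N=n-t$. We have $k+3t\leq n$, and $t\geq3\gamma n/4$ if $K_0$ is large. Take independent uniform matrices $G_0$ and $A$ of sizes $N\times n$ and $k\times N$. For each $A$ of rank $k$, the product $AG_0$ is uniform. It therefore suffices to show that, with the required probability, $A$ has rank $k$ and $AG_0$ satisfies (i). The rank condition fails with probability at most $2^{k-N}\leq2^{-2t}$.

Except with probability $2^{N-n+h(\sigma)n}\leq2^{-\gamma n/4}$, we have $\HW(aG_0)>\sigma n$ for all $a\neq0$. Fix such a $G_0$. It has rank $N$, so its fibers have size $2^t$. For $\mu$ in the family, define
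\[
\nu(z)=\mu(\{x\notin B_\mu:G_0x=z\}),\qquad f=\nu-2^{-N}\|\nu\|_1 .
\]
Then $\|f\|_1\leq2$, and \eqref{eq:heavy} gives $\|f\|_\infty\leq\|\nu\|_\infty\leq2^{-k-2t}$. Also $\hat f(0)=0$, and for $a\neq0$,
\[
|\hat f(a)|\leq|\hat\mu(aG_0)|+\mu(B_\mu)\leq\lambda:=2^{1-\sigma n/M}.
\]
For large $K_0$ we have $\lambda\leq1$. In Lemma~\ref{lem:moment} we have $\theta\geq t/n\geq\gamma/2$. By that lemma and Markov's inequality,
\[
\max_y|\Psi_y|\ \leq\ 4\lambda^\theta\,2^{3Mn/t}\ \leq\ 2^{\,3+4M/\gamma-\gamma\sigma n/(2M)}
\]
except with probability $2^{k-3Mn}$. Summed over the family, this probability is at most $2^{-n}$. If $A$ has rank $k$, then
\[
2^k\mu(\{x\notin B_\mu:AG_0x=y\})=\Psi_y+1-\mu(B_\mu).
\]
Since $n\geq K_0M^2$, assertion (i) follows for large $K_0$.

\textit{Part (ii).} If (ii) fails, some $B_\mu$ contains $D+1$ affinely independent points with the same image under $G$. For given points this has probability $2^{-kD}$. By \eqref{eq:heavy} and $D+1\leq2D$, the total probability is at most
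\[
2^{Mn}\,2^{DnH/4}\,2^{-DnH/2}\leq2^{-n}.
\]
For large $K_0$, the failure probabilities in the two parts sum to at most $2^{-n/K_0}$.
\end{proof}

For memory $m$, the parameter $M$ is exponential in $m$, so part (ii) alone allows doubly exponentially many heavy inputs per output. The proof of our main theorem uses the structure of feedback maps to reduce the number that matter to
\[
L_0=L_1=1,\qquad L_m=2^{16(m+1)/H}\quad(m\geq2).
\]

\begin{theorem}\label{thm:main}
For every $H\in(0,1)$ there is $K=K(H)$ with the following property. Let $m\geq0$, $n\geq2^{K(m+1)}$ and $nH/2\leq k\leq nH$. With probability at least $1-2^{-n/K}$, a uniformly random $k\times n$ matrix $G$ satisfies
\begin{equation}\label{eq:main}
\bigl|2^k\,\PP[G\X=y]-1\bigr|\ \leq\ L_m2^{k-nH}+2^{-n/2^{K(m+1)}}
\end{equation}
simultaneously for all $\X\in S_m$ and all $y\in\F^k$. In particular, \eqref{eq:intro} holds for all $\X\in S_m$.
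\end{theorem}

\begin{proof}
By Lemma~\ref{lem:sources}, it suffices to treat the distributions $\mu_F$. Let $M=p^{-(m+1)}\geq2^m$. Since $1-\eps=2p$ and $2^{m+1}\geq m+1$,
\[
\eps_m\leq\exp\bigl(-(2p)^{m+1}/(m+1)\bigr)\leq2^{-1/M}.
\]
So Lemma~\ref{lem:family} applies to this family when $K$ is large. Assume that its conclusions hold. It remains to bound $2^k\mu_F(B)$, where $B=\{x\in B_{\mu_F}:Gx=y\}$.

\textit{Case 1: $m\leq1$.} Let $x\neq x'$ be heavy for the same $F$, and put $v=x\oplus x'$ and $v_0=0$. If $v_{i-1}=0$ and $v_i=1$, then $F(x)_i\neq F(x')_i$. Hence $v$ has at most $2\tau n$ runs of ones, and $v_i\neq v_{i-1}$ for at most $4\tau n$ indices $i$. The set of vectors with this last property does not depend on $F$ and has at most $2^{nH/8}$ elements. Except with probability $2^{nH/8-k}\leq2^{-3nH/8}$, none of its nonzero elements lies in $\ker G$. Then $|B|\leq1$ for all $F$ and $y$, and $2^k\mu_F(B)\leq2^{k-nH}$ by \eqref{eq:point}.

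\textit{Case 2: $m\geq2$.} Partition the coordinates into intervals $I_j$ with lengths between $D$ and $2D$, and let $\pi_j$ be the projection onto $I_j$. We claim that, except with probability $2^{1-nH/8}$, every subspace $U\subseteq\ker G$ of dimension at most $D$ satisfies
\begin{equation}\label{eq:design}
\dim U\leq\sum_j\alpha_j\dim\pi_jU,\qquad\text{where }\alpha_j=\frac{8|I_j|}{nH}.
\end{equation}
To see this, count the $d\times n$ basis matrices of subspaces of $\F^n$ that violate \eqref{eq:design}, for $1\leq d\leq D$. There are at most $(d+1)^{n/D}\leq2^{dnH/8}$ choices for the ranks $d_j=\dim\pi_jU$. A $d\times|I_j|$ matrix of rank $d_j$ is a product of a $d\times d_j$ and a $d_j\times|I_j|$ matrix, so there are at most $2^{2d_j|I_j|}$ of them. A violation means $\sum_jd_j|I_j|<dnH/8$. This leaves at most $2^{3dnH/8}$ bases. Each lies in $\ker G$ with probability $2^{-kd}\leq2^{-dnH/2}$, and summing over $d$ proves the claim.

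Assume \eqref{eq:design}, and put
\[
w=\frac{nH}{32D},\qquad B'=\{x\in B:\HW(F(x))\leq w\}.
\]
Suppose that $B'$ is nonempty, and let $\Y$ be uniform on it. Let $\rho_j$ be the probability that $F(\Y)$ is nonzero somewhere on $I_j$. Then $\sum_j\rho_j\leq w$. Since $\alpha_j\leq16D/(nH)$, we get $\sum_j\alpha_j\rho_j\leq1/2$.

If $F(x)$ vanishes on $I_j$, then $\pi_jx$ is determined by the at most $m$ bits immediately preceding $I_j$, and so takes at most $2^m$ values. Conditioning on whether this happens gives
\[
\Ent(\pi_j\Y)\leq1+m+\rho_j\log|B'| .
\]
By Lemma~\ref{lem:family}(ii), a translate of $\Y$ lies in a subspace of $\ker G$ of dimension less than $D$. Thus \eqref{eq:design}, Lemma~\ref{lem:BL} and $\sum_j\alpha_j=8/H$ yield
\[
\log|B'|=\Ent(\Y)\leq\frac{8(m+1)}H+\frac12\log|B'| .
\]
Therefore $|B'|\leq L_m$. Since $|B|\leq2^D$, \eqref{eq:point} gives
\[
2^k\mu_F(B)\leq L_m2^{k-nH}+2^{D-(1-H)w}.
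\]

In both cases, Lemma~\ref{lem:family}(i) and $D\leq9M/H$ bound the left side of \eqref{eq:main} by
\[
L_m2^{k-nH}+2^{-n/(K_0M)}+2^{\,9M/H-(1-H)H^2n/(288M)} .
\]
We have $M=2^{(m+1)\log(1/p)}$ and $n\geq2^{K(m+1)}$. For $K$ large in terms of $H$, the last two terms therefore sum to at most $2^{-n/2^{K(m+1)}}$, and the total failure probability is at most $2^{-n/K}$.
\end{proof}

\subsection{Tightness of the Bound}

We start with a lower bound for IID bits.

\begin{lemma}[adapted from \cite{AG,BA}]\label{lem:iid}
Let $\zeta=(H-r)/4$, $n'\leq n$ and $k\geq n(H+r)/2$. Every $k\times n'$ matrix $G'$ satisfies
\[
W_{G'}(\eps)-1\ \geq\ \bigl(1-e^{-2\zeta^2n}-2^{-\zeta n}\bigr)\,2^{k-n'H}.
\]
\end{lemma}

\begin{proof}
Put each coordinate into a random set $E$ independently with probability $1-\eps$. Then $W_{G'}(\eps)$ is the expected number of vectors $a$ such that $aG'$ vanishes on $E$. This number is at least $\max\{1,2^{k-|E|}\}$. Since $(1-\eps)/2=qr$ and $\eps=q(1-r)$,
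\[
W_{G'}(\eps)-1\ \geq\ \EE\bigl(2^{k-|E|}-1\bigr)_+=2^kq^{n'}\,\EE\bigl(1-2^{\mathcal{B}-k}\bigr)_+ ,
\]
where $\mathcal{B}$ is binomial with parameters $n'$ and $r$. It is stochastically dominated by a binomial variable with parameters $n$ and $r$. By Hoeffding's inequality, $\mathcal{B}\leq(r+\zeta)n\leq k-\zeta n$ except with probability $e^{-2\zeta^2n}$.
\end{proof}

We next show that, against any corrector with excess below $1$, a source with memory $m$ can make the output ignore
\[
s_m=\max\bigl\{0,\ \lfloor(1-H)m/2+\log\eps\rfloor\bigr\}
\]
of the noise bits $\Z_i$.

\begin{theorem}\label{thm:converse}
For every $H\in(0,1)$ there is $K=K(H)$ such that the following hold for all $n\geq K$ and every $k\times n$ matrix $G$ of rank $k\geq1$.
\begin{enumerate}
\item[(a)] If $0\leq m\leq n$, $k\geq n(H+r)/2$ and $\Delta_m(G)<1$, then
\[
\Delta_m(G)\ \geq\ (1-2^{-n/K})\,2^{Hs_m}\,2^{k-nH}.
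\]
\item[(b)] For every $m\geq1$ and every odd $b$ with $1\leq b\leq(m+1)/2$,
\[
\Delta_m(G)\ \geq\ \eps\bigl(1-(1-\eps^2)^{b/2}\bigr)^{n/b}.
\]
In particular, $\Delta_m(G)\geq\eps(1-1/n)$ if $m\geq K\log n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $C$ be the code generated by $G$.

\textit{Part (a).} Write $s=s_m$. It suffices to find $T\in\mathbb{T}_m$ such that $GT^{-1}$ has $s$ zero columns. Indeed, deleting these columns does not change $W_{GT^{-1}}$, so the claim then follows from \eqref{eq:linear} and Lemma~\ref{lem:iid} with $n'=n-s$. If $s=0$, take the identity.

Otherwise let $b=\lceil m/2\rceil$, so that $s<b$ and $2^{s-b}\leq\eps q^b$. Divide the coordinates into consecutive full blocks of length $b$, followed by at most one shorter block. Let $\omega(c)$ be the number of blocks on which $c$ is nonzero.

\textit{Step 1: a bound on block weights.} Let $T$ be uniform in the group of block-diagonal, lower triangular matrices with unit diagonal. This group lies in $\mathbb{T}_m$, and $T^{-1}$ is also uniform in it. Suppose that the last nonzero entry of $c$ within a block is at position $l$ of that block. On this block, $cT^{-1}$ consists of $l-1$ uniform bits, a one, and then zeros. The block thus contributes a factor $\eps q^{l-1}\geq\eps q^b$ to $\EE\,\eps^{\HW(cT^{-1})}$. The blocks are independent, so averaging \eqref{eq:linear} gives
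\begin{equation}\label{eq:blocks}
\sum_{c\in C\setminus\{0\}}2^{(s-b)\omega(c)}\leq\sum_{c\in C\setminus\{0\}}(\eps q^b)^{\omega(c)}\leq\Delta_m(G)<1 .
\end{equation}

\textit{Step 2: a subspace determined by each full block.} We construct $V\subseteq\ker G$ of dimension $s$ whose projection onto each full block is injective. Suppose that such a subspace $V'$ of dimension $d<s$ is given. For each full block $j$, choose independently a uniform nonzero row vector $\xi_j$ that is supported on that block and annihilates $V'$. There are $2^{b-d}-1\geq2^{b-s}$ choices.

A nonzero $c\in C$ lies in the span of the $\xi_j$ with probability at most $2^{(s-b)\omega(c)}$. By \eqref{eq:blocks}, for some choice this span meets $C$ only in $0$. The $\xi_j$ and the rows of $G$ are then linearly independent. So there is $v$ with $Gv=0$ and $\xi_jv=1$ for all $j$. On each full block, the projection of $v$ lies outside that of $V'$. Adjoining $v$ to $V'$ completes the induction step.

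\textit{Step 3: the feedback.} Every coordinate $i>b$ has a full block among its $2b-1\leq m$ predecessors. On $V$, the coordinate $x_i$ therefore equals a linear function $f_i$ of its window. In the first block, exactly $s$ coordinates are not linear functions on $V$ of the earlier coordinates. Call them pivots and set $f_i=0$ there. For the other $i\leq b$, let $f_i$ be a linear function of the earlier coordinates that equals $x_i$ on $V$.

The resulting $T\in\mathbb{T}_m$ maps $V$ into the span of the unit vectors at the pivots, and onto it by dimension. Since $GV=0$, the $s$ pivot columns of $GT^{-1}$ vanish.

\textit{Part (b).} Fix a nonzero $c\in C$, with last nonzero coordinate $l$. Let $J=\lfloor(l-1)/b\rfloor$, and let $I_1,\dots,I_J$ be the first $J$ blocks of length $b$. Define
\[
u_1=0,\qquad u_{j+1}=\maj(x_{I_j})\oplus\bigoplus_{i\in I_j}c_ix_i .
\]
Set $f_i=u_j$ for $i\in I_j$, set $f_l=u_{J+1}\oplus\bigoplus_{Jb<i<l}c_ix_i$, and let all other $f_i$ be zero. Each $f_i$ reads only the last $2b-1\leq m$ bits. For $\X=F^{-1}(\Z)$ we have $\maj(\X_{I_j})=u_j\oplus\maj(\Z_{I_j})$, because $b$ is odd. Telescoping gives
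\[
c\X=\Z_l\oplus\bigoplus_{j=1}^J\maj(\Z_{I_j}).
\]
Moreover,
\[
2\,\PP[\maj(\Z_{I_j})=1]=\sum_{i=0}^b\binom bi\min\{p^iq^{b-i},q^ip^{b-i}\}\leq(2\sqrt{pq})^b=(1-\eps^2)^{b/2}.
\]
Hence $\EE(-1)^{c\X}\geq\eps(1-(1-\eps^2)^{b/2})^{n/b}$. The event $c\X=0$ consists of $2^{k-1}$ outputs, so $\Delta_m(G)\geq\EE(-1)^{c\X}$. If $m\geq K\log n$ and $K$ is large, the largest permitted $b$ satisfies $(1-\eps^2)^{b/2}\leq n^{-2}$. This gives the last assertion.
\end{proof}

Part (a) shows that the coefficient $L_0=L_1=1$ is asymptotically optimal and that $\log L_m$ must grow linearly in $m$. The proof of part (b) shows that, for $m\geq K\log n$, any chosen output bit can be made almost as biased as a raw bit.

\section{Selection of Correctors for Dependent Bits}

We now translate the bounds into output lengths, give a deterministic construction, and consider sources with a hidden state.

\subsection{Optimal Output Length}

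Let $k^*(n,m,\delta)$ be the largest $k$ for which some $k\times n$ matrix guarantees $\Hout\geq k-\log(1+\delta)$ on all of $S_m$.

\begin{corollary}\label{cor:length}
For every $H\in(0,1)$ there is $K=K(H)$ such that, if $n\geq2^{K(m+1)}$ and $2^{1-n/2^{K(m+1)}}\leq\delta<1$, then
\[
Hs_m-1\ \leq\ nH-\log\frac1\delta-k^*(n,m,\delta)\ \leq\ \log L_m+2 .
\]
\end{corollary}

\begin{proof}
Theorems~\ref{thm:main} and~\ref{thm:converse} remain true when $K$ is increased. Let $k=\lfloor nH-\log(1/\delta)-\log L_m-1\rfloor$. We have $\log(1/\delta)\leq n/2^K$ and $\log L_m\leq16(\log n)/(KH)$. So $k\geq n(H+r)/2$ for large $K$. Both terms on the right of \eqref{eq:main} are at most $\delta/2$, and thus $k^*\geq k$. Theorem~\ref{thm:converse}(a) now applies to an optimal matrix and gives $\delta\geq2^{k^*-nH+Hs_m-1}$.
\end{proof}

\noindent\textit{Example:} The selection criterion of \cite{GV} is $\Hout\geq k-1+0.999$. It corresponds to $\delta=2^{0.001}-1$, for which $10.49<\log(1/\delta)<10.5$. Fix $H$ and let $n$ be large. By Theorem~\ref{thm:main}, almost every matrix with $k=\lfloor nH-10.5\rfloor$ rows meets this criterion for all sources in $S_1$. By Lemma~\ref{lem:iid}, no matrix with $k\geq nH-10.49$ rows meets it, even for the IID source $\Z$. So first-order dependence costs at most one output bit per block.

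\subsection{Deterministic Construction}

The next construction uses Theorem~\ref{thm:main} only at a constant length. As in \cite{KRVZ}, we make blocks independent by conditioning on the source state between them.

\begin{theorem}\label{thm:explicit}
Fix $m\geq0$ and $0<R<H<1$. There is a deterministic algorithm that, for each sufficiently large $n$, outputs in time polynomial in $n$ a $k\times n$ matrix $G$ with $k\geq Rn$ and $\Delta_m(G)\leq2^{-\Omega(n)}$.
\end{theorem}

\begin{proof}
We may assume $m\geq1$. Choose $R_0\in(H/2,H)$ and $R_1<1$ with $R_0R_1>R$. By concatenation \cite{Zyablov}, there is $\sigma_1>0$ such that, for every large $N$, one can construct in polynomial time a generator matrix $G_1$ of a binary $[N,k_1]$-code with $k_1\geq R_1N$ and distance at least $\sigma_1N$. Choose $0<\eta\leq1/5$ with $(2\eta)^{\sigma_1}\leq1/4$.

After any history, each value of the next $m$ bits has probability at least $p^m$. By coupling, after $lm$ further bits the distributions of the last $m$ bits under two histories differ by at most $(1-(2p)^m)^l$ in total variation. We can thus fix $g=lm\geq m$ so that these distributions have pointwise ratio at most $1+\eta$.

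Next fix a constant $n_0$, with $k_0=\lfloor R_0n_0\rfloor$, so large that $R_1k_0/(n_0+g)>R$ and that Theorem~\ref{thm:main} provides a $k_0\times n_0$ matrix $G_0$ with error at most $\eta$ in \eqref{eq:main}. This matrix is built into the algorithm.

Split the input into $N=\lfloor n/(n_0+g)\rfloor$ segments of length $n_0+g$, ignoring any remainder. Apply $G_0$ to the first $n_0$ bits $\X^{(j)}$ of segment $j$, and write the result as row $j$ of an $N\times k_0$ array. Then apply $G_1$ to each column. This is a linear map with $k=k_0k_1\geq Rn$ output bits for large $n$.

Let $\Sigma_j$ be the last $m$ bits of segment $j$, with $\Sigma_0$ empty. Given all $\Sigma_j$, the $\X^{(j)}$ are independent, with distributions proportional to
\[
\PP[\X^{(j)}=x\mid\Sigma_{j-1}]\cdot\PP[\Sigma_j\mid\X^{(j)}=x,\Sigma_{j-1}].
\]
The first factor describes an admissible source with memory $m$. As $x$ varies, the second changes by a factor of at most $1+\eta$. So the probabilities of any two values of a row have ratio at most $(1+\eta)^2/(1-\eta)\leq1+4\eta$.

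Condition further on the columns of the array preceding a given column. The bits of that column remain independent, and their 1-probabilities lie within $\eta$ of $1/2$. By \eqref{eq:inversion}, each value of its image under $G_1$ has probability at most
\[
2^{-k_1}\bigl(1+2^N(2\eta)^{\sigma_1N}\bigr)\leq2^{-k_1}(1+2^{-N}).
\]
Multiplying over the columns and averaging over the $\Sigma_j$ gives $1+\Delta_m(G)\leq(1+2^{-N})^{k_0}$.
\end{proof}

\subsection{Sources with a Hidden State}

Let $\Theta_0,\dots,\Theta_n$ be a Markov chain on $Q$ states, possibly time-varying, whose transition probabilities are all at least $\eta>0$. Let $\X_i=g_i(\Theta_i)$ for Boolean functions $g_i$, and assume that from every state at time $i-1$ the probability of $\X_i=1$ lies in $[p,q]$. Such a source need not have bounded memory in our sense.

\begin{corollary}
Fix $Q$, $\eta$ and $H$. There is a constant $L$ such that, for large $n$ and $nH/2\leq k\leq nH$, a uniformly random $k\times n$ matrix $G$ satisfies
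\[
\bigl|2^k\,\PP[G\X=y]-1\bigr|\leq L\,2^{k-nH}+2^{-n/L}
\]
simultaneously for all these sources and all $y$, with probability at least $1-2^{-n/L}$.
\end{corollary}

\begin{proof}
For fixed $g_i$, a row of the $i$-th transition matrix ranges over a polytope defined by one equation and $Q+2$ inequalities. This polytope has at most $2^{Q+2}$ vertices. As in Lemma~\ref{lem:sources}, each source is a mixture of sources in which $\Theta_0$ is fixed and every row is a vertex. Counting the choices of the $g_i$ as well, there are at most $Q\,2^{Q(Q+3)n}$ of these. They are admissible, by averaging over $\Theta_{i-1}$.

Each $g_i$ is nonconstant, so we can pick two states on which it differs. Step $i$ can be simulated by making a fresh uniform choice between these two states with probability $2\eta$, and by using the residual transition matrix otherwise. If steps $j$ and $j+1$ are fresh, reversing the choice at $j$ changes only the bit $\X_j$. The argument of Lemma~\ref{lem:sources} gives $|\hat\mu(c)|\leq(1-4\eta^2)^{\HW(c)/2}$.

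Thus Lemma~\ref{lem:family} applies with a constant $M$. Each output has at most $2^D$ heavy preimages, each of probability at most $2^{-nH}$, and part (i) accounts for the remaining inputs.
\end{proof}

\section{Conclusion}

We have extended the output min-entropy bound for linear correctors from independent bits to time-varying sources with finite memory. For fixed $H$ and $\delta$ and large $n$, the best corrector outputs $nH-\log(1/\delta)-\Theta(m)\pm O(1)$ bits as long as $m$ is at most a small multiple of $\log n$. Beyond a large multiple of $\log n$, linear post-processing cannot make the excess vanish.

Several gaps remain. The constants in our upper and lower bounds differ, both for the cost of memory and for the logarithmic threshold. We have not optimized $K$, so short codes must be assessed through Theorem~\ref{thm:any}, whose exact formula for $m=1$ involves $2^{n-1}$ matrices. Our deterministic construction also gives up an arbitrarily small constant fraction of the rate. It would be useful to know whether cyclic codes, which are cheap in hardware, can attain the additive loss of Theorem~\ref{thm:main}.

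\end{document}
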